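# THE HEWITT–SAVAGE LAW AND THE LOSS OF MEMORY OF SYMMETRIC STATISTICS FOR MARKOV CHAINS WITH GENERAL STATE SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{X_n\}_{n\ge1}$ be a Harris recurrent Markov chain on a standard Borel space, with initial law absolutely continuous with respect to the invariant measure $\pi$. We obtain a necessary and sufficient condition for the Hewitt–Savage zero–one law. If the one-step transition law is singular, the exchangeable $\sigma$-field has no atoms. Otherwise it is generated by explicit conserved quantities. For positive recurrent chains with a transition density, this decides when kernel estimators, together with all other symmetric statistics, forget the initial law in total variation. Under a Hilbert–Schmidt minorization with a spectral gap, and for a square integrable initial density, memory is lost at the rate $n^{-1/2}$. If there is also a transition density, we find the exact first order term, uniformly over all symmetric statistics.

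*Key words and phrases:* Kernel estimator, general state space, exchangeable $\sigma$-field, Harris recurrence, total variation.

## 1. Introduction

Kernel estimation of the stationary density of a Markov chain goes back to Roussas (1969) and Rosenblatt (1970). Campos and Dorea (2005) treated a general state space, a stationary law $\pi(dx)=f(x)\nu(dx)$ with $\nu$ $\sigma$-finite, and the estimators

$$f_n(x)=\frac1n\sum_{i=1}^nW(h_n,x,X_i).\tag{1.1}$$

To remove stationarity from their central limit theorem, they asserted that a uniformly ergodic chain with initial law $\mu$ satisfies

$$P_\mu(T_n\in A)-P_\pi(T_n\in A)\to0\tag{1.2}$$

for every statistic $T_n=T_n(X_1,\dots,X_n)$. The choice $T_n=X_1$ shows that some restriction is needed. The natural one is symmetry in the observations, which (1.1) has for all weights. But symmetry is not enough. Let $X_t=(\epsilon_t,\epsilon_{t+1})$ for independent fair bits $\epsilon_t$. This chain reaches equilibrium in two steps, yet the number of visits to $(0,1)$ minus the number of visits to $(1,0)$ is $\epsilon_{n+1}-\epsilon_1$. So we ask what an unordered sample remembers about its beginning.

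For independent and identically distributed (i.i.d.) variables it remembers nothing, by the zero–one law of Hewitt and Savage (1955). Blackwell and Freedman (1964) proved this law for countable recurrent chains with a fixed start, and Grigorenko (1979) described the exchangeable $\sigma$-field of a countable chain with a random start. Related results for discrete alphabets are due to Berbee and den Hollander (1989), Petersen and Schmidt (1997) and Aaronson *et al.* (2006). In a general state space the points of the sample may reveal their own order. Moreover, regeneration cycles are in general only one-dependent, and even a chain with a transition density may have no one-step small set (Kendall and Montana (2002)).

On the quantitative side, de Bernardini *et al.* (2018) compared the unordered sample of a chain with an i.i.d. sample, by bounds that are uniform in $n$. Han and Niles-Weed (2024) showed, for independent observations with bounded pairwise $\chi^2$ distances, that changing the law of one observation moves the unordered sample by $O(n^{-1/2})$ in total variation.

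We give a criterion for the zero–one law that covers every Harris recurrent chain, positive or null, with absolutely continuous initial law (Theorem 3.1). Then, for chains with a transition density that satisfy Condition 2 below and for $d\mu/d\pi=1+g\in L^2(\pi)$, we show that the largest possible error in (1.2) over symmetric statistics is asymptotic to

$$\tfrac12E|Z|\,\big\{\langle g,(I-P^*P)^{-1}g\rangle/n\big\}^{1/2},\qquad Z\sim N(0,1).$$

We know of no earlier version of either result for general state spaces.

Three devices are borrowed. Exchanging an initial block with distant ones goes back to Hewitt and Savage and to Georgii (1979). The group generated by closed walks is in the spirit of the cocycle methods of Petersen and Schmidt. In Section 4 we use block switches, as in Diaconis and Freedman (1980), in the manner of the exchangeable pairs of Stein (1986).

Section 2 contains the assumptions and some lemmas. The zero–one law is treated in Section 3, and the rate and the expansion in Section 4.

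## 2. Preliminaries

Let $E$ be a standard Borel space, ordered through a Borel injection into $R$. Let $\{X_n\}_{n\ge1}$ be the coordinate process of a chain with transition kernel $P$. We write $P_\mu$ for its law when $X_1$ has law $\mu$, and $P_x$ when $X_1=x$. A start from $\mu_0$ at time $0$ corresponds to $\mu=\mu_0P$.

CONDITION 1. The chain is Harris recurrent: there is a nonzero $\sigma$-finite measure $\pi$ with $\pi P=\pi$, and every set of positive $\pi$-measure is visited infinitely often from every starting point.

Let $\pi_r$ be the law of $(X_1,\dots,X_r)$ under the $\sigma$-finite measure $P_\pi$. Unless stated otherwise, "a.e." refers to $\pi$ or its powers and "a.s." to $P_\pi$. Thus an a.s. statement holds under $P_\mu$ for all $\mu\ll\pi$. Consider the Lebesgue decompositions

$$\pi(dx)P^r(x,dy)=k_r(x,y)\pi(dx)\pi(dy)+\text{singular part}.$$

Let $D_r$ be a symmetric $\pi\otimes\pi$-null set carrying the singular part, and put $k_r=0$ on $D_r$. Write $k=k_1$, $D=D_1$ and $\Lambda=\pi_2$. We write $k\not\equiv0$ if $k$ is not a.e. zero.

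The chain *has a transition density* if $\Lambda\ll\pi\otimes\pi$, and then we take $D=\emptyset$. This is the case if $\pi=f\nu$ and $P(x,dy)=p(x,y)\nu(dy)$, with $k(x,y)=p(x,y)/f(y)$.

DEFINITION 2.1. Let $\mathcal S_n$ consist of the Borel subsets of $E^{\mathbb N}$ that are invariant under permutations of the first $n$ coordinates. The *exchangeable $\sigma$-field* is $\mathcal S=\bigcap_n\mathcal S_n$. If $\pi$ is a probability, we put

$$\delta_n(\mu)=\sup\{|P_\mu(A)-P_\pi(A)|:A\in\mathcal S_n\cap\sigma(X_1,\dots,X_n)\}.$$

DEFINITION 2.2. Let $k\not\equiv0$. The time $t$ is a *break* if $(X_t,X_{t+1})\notin D$. Let $\tau_1<\tau_2<\cdots$ be the breaks and $\tau_0=0$. The $j$-th *cluster* $\xi_j$ is the multiset $\{X_t:\tau_{j-1}<t\le\tau_j\}$, and $Y_j=X_{\tau_j+1}$.

A *conservation law* is a pair of Borel maps with values in a countable abelian group, $\gamma$ defined on finite multisets and $u$ on $E$, such that

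$$u(Y_j)=\gamma(\xi_{j+1})+u(Y_{j+1})\quad\text{a.s., for all }j\ge1.$$

Its *charge* is the random variable $\gamma(\xi_1)+u(Y_1)$.

DEFINITION 2.3. Let $E^+=\{x:\int k(a,x)\pi(da)>0\}$. Let $\mathcal J$ be the $\sigma$-field of sets $B$ such that, for a.e. $a$, the measure $k(a,x)\pi(dx)$ vanishes on $B$ or on $E\setminus B$.

With a transition density, $E^+=E$ a.e., and $B\in\mathcal J$ means that $P(a,B)\in\{0,1\}$ for a.e. $a$.

When $\pi$ is a probability, $L^2_0$ denotes the centered functions in $L^2(\pi)$. We write $\|\cdot\|$ for $L^2$ norms and $P^*$ for the adjoint of $P$.

CONDITION 2. The invariant measure $\pi$ is a probability, and $\Lambda\ge\varepsilon q\,(\pi\otimes\pi)$ for some $\varepsilon>0$. Here $q\in L^2(\pi\otimes\pi)$ is a probability density with both marginals equal to $\pi$, and the operator $Q\theta(x)=\int q(x,y)\theta(y)\pi(dy)$ has norm $\rho_0<1$ on $L^2_0$.

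Condition 2 is invariant under time reversal. It holds, with $q=1$, if $P(x,\cdot)\ge\varepsilon\pi$. It holds, with $q=k$, if there is a positive transition density $k\in L^2(\pi\otimes\pi)$. Indeed $P$ is then compact, and $\|P\theta\|=\|\theta\|$ forces $\theta$ to be constant. This includes all stationary Gaussian autoregressions of order one.

The first lemma collects the existence of small sets, the ratio ergodic theorem for blocks, and Orey's theorem.

LEMMA 2.1. (Orey (1971), Revuz (1984)) *Assume Condition* 1.

(a) *We have $k_r\not\equiv0$ for some $r$.*

(b) *Let $0<\pi(C)<\infty$ and $N_n=\#\{t\le n:X_t\in C\}$, and let $\varphi$ be bounded and $\pi_r$-integrable. Then for every $x$,*

$$\frac1{N_n}\sum_{t\le n}\varphi(X_t,\dots,X_{t+r-1})\to\frac{\pi_r(\varphi)}{\pi(C)},\qquad P_x\text{-a.s.}$$

(c) *For a.e. $a$, the tail $\sigma$-field is trivial under the initial law $P(a,\cdot)$.*

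By (b), there are infinitely many breaks when $k\not\equiv0$.

LEMMA 2.2. *On $\{(X_t,X_{t+r})\notin D_r\}$, the law of the pair $(X_1,\dots,X_t)$, $(X_{t+r},X_{t+r+1},\dots)$ under $P_\pi$ has density $k_r(X_t,X_{t+r})$ with respect to $\pi_t\otimes P_\pi$. Hence, a.s. on this event, $(X_i,X_j)\notin D$ for all $i\le t$ and $j\ge t+r$.*

PROOF. For a.e. $x$, the measure $P^r(x,dy)$ equals $k_r(x,y)\pi(dy)$ off the section of $D_r$. Apply the Markov property. Under the product measure, $(X_i,X_j)$ has law $\pi\otimes\pi$. □

LEMMA 2.3. *Up to null sets, the trace of $\mathcal J$ on $E^+$ is generated by a countable partition into sets of positive measure, called classes. For a.e. $a$, the measure $k(a,x)\pi(dx)$ is carried by one class.*

PROOF. Up to null sets, $\mathcal J$ is generated by a real function $w$. For a.e. $a$, $w$ is a.e. constant on $\{k(a,\cdot)>0\}$. If this set is not null, the constant is one of the countably many values that $w$ takes on a set of positive measure. So the set where $w$ takes other values meets $E^+$ in a null set. □

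LEMMA 2.4. *Under Condition* 2*, $P$ has norm at most $\rho=1-\varepsilon(1-\rho_0)<1$ on $L_0^2$, and for the stationary chain*

$$\operatorname{var}\Big(\sum_{t=1}^m\varphi(X_t,X_{t+1})\Big)\le Cm\,\Lambda(\varphi^2).\tag{2.1}$$

*Moreover, the joint law of $(X_t)_{t\le s}$ and $(X_t)_{t\ge s+m}$ is within $Ce^{-cm}$ of the product of its marginals in total variation, where $c>0$.*

PROOF. Write $P=\varepsilon Q+(1-\varepsilon)R$, where $R$ is a $\pi$-preserving Markov operator. This gives the norm bound. The covariance at lag $s\ge1$ in (2.1) is then at most $\rho^{s-1}\Lambda(\varphi^2)$. Next,

$$P^m=(1-\varepsilon)^mR^m+\sum_{j=1}^m\varepsilon(1-\varepsilon)^{j-1}R^{j-1}QP^{m-j}.$$

On $L^2_0$, the Hilbert–Schmidt norm of $R^{j-1}QP^{m-j}$ is at most $\|q\|\rho^{m-j}$. So its kernel is within this distance of $1$ in $L^1(\pi\otimes\pi)$. Since $1-\varepsilon\le\rho$, the last claim follows from the Markov property. □

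## 3. The zero–one law under Harris recurrence

In this section we assume Condition 1. We write $c(x)$ for the class of $x\in E^+$.

PROPOSITION 3.1. *Let $k\not\equiv0$ and let $F$ be bounded and $\mathcal S$-measurable. Then $F$ is a.s. equal to a function of $c(X_1)$ on $\{X_1\in E^+\}$.*

PROOF. (i) Fix $m\ge1$, and for $x\in E^m$ and $z\in E$ put $v(x,z)=\int F(x,\cdot)\,dP_z$. We first show that $v(x,z)=v(y,z)$ almost everywhere for the measure

$$k(a,x_1)k(a,y_1)k(x_m,z)k(y_m,z)\,\pi(da)\pi_m(dx)\pi_m(dy)\pi(dz).\tag{3.1}$$

Take $0<\pi(C)<\infty$ and $M>0$. Let $\kappa=k1_{\{k\le M\}}1_{C\times C}$ and $\chi=1_{\{\kappa>0\}}$. For $i>m$ write

$$x=(X_1,\dots,X_m),\quad z=X_{m+1},\quad a=X_i,\quad y=(X_{i+1},\dots,X_{i+m}),\quad b=X_{i+m+1},$$

and define

$$w_i=\chi(x_m,z)\chi(a,y_1)\chi(y_m,b)\,\kappa(y_m,z)\kappa(a,x_1)\kappa(x_m,b).$$

Apply Lemma 2.2 at the times $m$, $i$ and $i+m$. With respect to $\pi_m\otimes\pi_{i-m}\otimes\pi_m\otimes P_\pi$, the measure $w_i\,dP_\pi$ has density

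$$\kappa(x_m,z)\kappa(y_m,z)\,\kappa(a,x_1)\kappa(a,y_1)\,\kappa(x_m,b)\kappa(y_m,b).$$

So this measure is invariant under the exchange of the blocks $x$ and $y$. The exchange also preserves $F$, and it preserves $N_n$ if $i+m\le n$. Therefore

$$\int\frac F{N_n}\sum_{i=m+1}^{n-m}w_i\,[v(x,z)-v(y,z)]\,dP_\pi=0,$$

with the convention $0/0=0$.

Since $w_i\le M^31_C(X_1)1_C(X_i)$, the integrand is bounded by a multiple of $1_C(X_1)$. Condition on $(x,z)$, apply Lemma 2.1(b) and let $n\to\infty$. The normalized sum converges to a function of $(x,z)$, so in the limit $F$ may be replaced by $v(x,z)$. We obtain

$$\int\omega(x,y,z)\,v(x,z)[v(x,z)-v(y,z)]\,\pi_m(dx)\pi_m(dy)\pi(dz)=0,$$

where

$$\omega=\kappa(x_m,z)\kappa(y_m,z)\int\kappa(a,x_1)\kappa(a,y_1)\pi(da)\int\kappa(x_m,b)\kappa(y_m,b)\pi(db).$$

The function $\omega$ is integrable and symmetric in $x$ and $y$. Hence $\int\omega\,[v(x,z)-v(y,z)]^2=0$. The last factor of $\omega$ can be dropped, because where it vanishes $\kappa(x_m,z)\kappa(y_m,z)=0$ for a.e. $z$. Letting $C\uparrow E$ and $M\uparrow\infty$ proves the claim.

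(ii) By (i) and Fubini's theorem, the following holds for a.e. $a$ and every $m$. There is a function $V_m$ such that $v(x,z)=V_m(z)$ a.e. for the measure $k(a,x_1)k(x_m,z)\pi_m(dx)\pi(dz)$.

Start the chain from the normalized measure $k(a,x)\pi(dx)$, when this measure is nonzero. By Lemma 2.2, almost surely,

$$E(F\mid X_1,\dots,X_{m+1})=V_m(X_{m+1})\qquad\text{whenever }m\text{ is a break}.$$

By martingale convergence, $F$ is the limit of $V_m(X_{m+1})$ along the breaks. This limit is a tail variable, so it is constant by Lemma 2.1(c).

Thus $F=E_xF$, $P_x$-a.s., for a.e. $x\in E^+$. Also $x\mapsto E_xF$ is a.e. constant on $\{k(a,\cdot)>0\}$ for a.e. $a$, so it is $\mathcal J$-measurable. Lemma 2.3 completes the proof. □

THEOREM 3.1. (Exchangeable $\sigma$-field) *Assume Condition* 1.

(a) *If $k=0$ a.e., then $\mathcal S$ has no atoms under $P_\mu$, for any probability $\mu\ll\pi$.*

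(b) *If $k\not\equiv0$, then up to null sets $\mathcal S$ is generated by the charges of the conservation laws.*

*Thus, for $\mu\ll\pi$, the zero–one law holds under $P_\mu$ if and only if $k\not\equiv0$ and every charge is $P_\mu$-a.s. constant.*

PROOF. Consider the graph on $\mathbb N$ that joins $i\ne j$ when $(X_i,X_j)\in D$. A permutation of the observations only relabels this graph. We prove (b) in steps (i)–(iv), and (a) in step (v).

(i) *Charges are exchangeable.* Call $n$ a cut if no edge joins $\{1,\dots,n\}$ to its complement. At a cut $n$, add up $\gamma$ over the multisets of observations in the components of $\{1,\dots,n\}$, and add $u(X_{n+1})$. Let $V$ be the eventual value of this sum along the cuts, and put $V=0$ if there is none. Then $V$ is $\mathcal S$-measurable.

By Lemma 2.2, the cuts are a.s. the breaks and the components are the clusters. The sum then telescopes, and $V=\gamma(\xi_1)+u(Y_1)$ a.s.

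(ii) *Reduction to clusters.* Let $F$ be bounded and $\mathcal S$-measurable. For a finite multiset $S$, let $F(S,\cdot)$ be the function obtained by placing the points of $S$ in front of a sequence. It is again $\mathcal S$-measurable. Let $\pi^+$ be a probability equivalent to the restriction of $\pi$ to $E^+$, and define

$$\Phi(S,c)=E_{\pi^+}[F(S,\cdot)\mid c(X_1)=c].$$

By Proposition 3.1, for every $S$ we have $F(S,\cdot)=\Phi(S,c(X_1))$ a.s. on $\{X_1\in E^+\}$.

Given $\tau_1$ and $X_1,\dots,X_{\tau_1}$, the point $Y_1$ has a law proportional to $k(X_{\tau_1},y)\pi(dy)$. The Markov property and Fubini's theorem give, for every $S$,

$$F(S,\cdot)=\Phi(S+\xi_1,c(Y_1))\quad\text{a.s.}\tag{3.2}$$

Let $\eta$ be the law of $(\xi_1,c(X_1),c(Y_1))$ under $P_{\pi^+}$, and let $\eta_0$ be its first marginal. We have shown that, for every $S$,

$$\Phi(S+\xi,c')=\Phi(S,c)\qquad\text{for }\eta\text{-a.e. }(\xi,c,c').\tag{3.3}$$

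The *type* $\lambda(\xi)$ of $\xi$ is the set of pairs $(c,c')$ with positive conditional $\eta$-probability given $\xi$. By Lemma 2.3 both classes are determined by points of $\xi$, so $\lambda(\xi)$ is finite for $\eta_0$-a.e. $\xi$. Let $\mathcal T$ be the countable set of types of positive probability. For $\lambda\in\mathcal T$, let $\eta_\lambda$ be $\eta_0$ conditioned on the type $\lambda$.

Draw an arrow of type $\lambda$ from $c$ to $c'$ whenever $(c,c')\in\lambda\in\mathcal T$. For $j\ge1$, the law of $(\xi_{j+1},c(Y_j),c(Y_{j+1}))$ is absolutely continuous with respect to $\eta$. So the sequence $c(Y_j)$ follows arrows. By Lemma 2.1(b) it visits every class infinitely often. Hence the graph of arrows is strongly connected.

(iii) *The group.* Let $G$ be the free abelian group with basis $\{e_\lambda\}_{\lambda\in\mathcal T}$. To each walk along arrows attach the vector in $G$ that counts its types. For a nonnegative $l\in G$, let $\zeta_l$ be a sum of independent multisets, $l_\lambda$ of which have law $\eta_\lambda$.

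If $(c,c')\in\lambda$, then (3.3) holds for $\eta_\lambda$-a.e. $\xi$. By induction, if a walk from $c$ to $c'$ has count $l$, then for every $S$

$$\Phi(S+\zeta_l,c')=\Phi(S,c)\quad\text{with probability one}.\tag{3.4}$$

Put $\Psi_S(l_0,c)=E\,\Phi(S+\zeta_{l_0},c)$. For such a walk, $\Psi_S(l_0+l,c')=\Psi_S(l_0,c)$.

Fix a class $o$. For each $c$, fix walks from $o$ to $c$ and from $c$ to $o$, with counts $p_c$ and $p_c'$. Let $H\subset G$ be the subgroup generated by the counts of closed walks at $o$. These counts form a semigroup, so each element of $H$ is a difference of two of them.

Suppose that $l_1-p_{c_1}\equiv l_2-p_{c_2}$ modulo $H$. Since $p_c+p'_c\in H$, there are counts $l,l'$ of closed walks at $o$ with $l_1+p'_{c_1}+l=l_2+p'_{c_2}+l'$. Hence

$$\Psi_S(l_1,c_1)=\Psi_S(l_1+p'_{c_1}+l,o)=\Psi_S(l_2,c_2).$$

Thus $\Psi_S(l,c)$ depends on $(l,c)$ only through $l-p_c$ modulo $H$.

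Now fix $c$ and $\lambda$, and take a closed walk at $c$ that uses an arrow of type $\lambda$. For its count $l$, write $\zeta_l=\xi'+\zeta'$, where $\xi'$ has law $\eta_\lambda$. Let $\xi$ be an independent copy of $\xi'$. Applying (3.4) twice,

$$\Phi(\xi,c)=\Phi(\xi+\xi'+\zeta',c)=\Phi(\xi',c)\quad\text{with probability one}.$$

Therefore

$$\Phi(\xi,c)=\Psi_\emptyset(e_\lambda,c)\qquad\text{for }\eta_\lambda\text{-a.e. }\xi.\tag{3.5}$$

(iv) *Conclusion of* (b). Take a probability $\mu$ equivalent to $\pi$. Choose an $\eta_0$-null set $O$ that carries the part of the $P_\mu$-law of $\xi_1$ singular to $\eta_0$, and contains all multisets without a type in $\mathcal T$. Define, with values in $G/H$,

$$\gamma(\xi)=e_{\lambda(\xi)}1_{\{\xi\notin O\}},\qquad u(y)=-p_{c(y)},$$

and put $u=0$ where the class is undefined. For an arrow of type $\lambda$ from $c$ to $c'$,

$$p_c+e_\lambda-p_{c'}=(p_c+e_\lambda+p'_{c'})-(p_{c'}+p'_{c'})\in H.$$

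So $(\gamma,u)$ is a conservation law. Let $V$ be its charge.

On $\{\xi_1\notin O\}$, (3.2) and (3.5) give $F=\Psi_\emptyset(e_{\lambda(\xi_1)},c(Y_1))$ a.s., which is a function of $V$. On $\{\xi_1\in O\}$ we have $F=\Psi_{\xi_1}(0,c(Y_1))$ a.s., which is a function of $\xi_1$ and $V$. Finally, for each Borel set $B\subset O$, the integer valued pair $(1_B,0)$ is a conservation law with charge $1_B(\xi_1)$. This proves (b).

(v) *The singular case.* Let $k=0$ a.e. Then a.s. the graph contains every edge $\{t,t+1\}$. Also $\pi$ has no atoms. Indeed, if $\pi\{z\}>0$, then $P(z,\cdot)\ll\pi$, and $\Lambda$ would have an absolutely continuous part.

By Lemma 2.1(a), we can choose $r\ge2$ and $C$ with $0<\pi(C)<\infty$ such that the event

$$A_t=\{(X_t,X_{t+r})\notin D_r,\ X_{t+1},\dots,X_{t+r-1}\in C\}$$

has positive measure. Its measure is finite. By Lemma 2.2, on $A_t$ every path in the graph from $\{i\le t\}$ to $\{j\ge t+r\}$ meets $Z_t=\{t+1,\dots,t+r-1\}$. By Lemma 2.1(b), the number of $t\le j$ for which $A_t$ occurs is asymptotic to $\alpha N_j$, for some $\alpha>0$. Let $t_j$ be the first such $t\ge j$. Then $N_{t_j}-N_j=o(N_j)$.

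Let $d(i,j)$ be the least number of vertices $s$ with $X_s\in C$ on a path from $i$ to $j$, endpoints included. Put $d_j(t)=\min_{s\in Z_{t_j}}d(s,t)$. Fix $i$ and let $j\to\infty$. Uniformly in $t\ge t_j+r$,

$$d(i,t)\ge\Big(\frac\alpha r+o(1)\Big)N_j+d_j(t),\qquad d(j,t)\le o(N_j)+d_j(t).$$

The first bound holds because, before reaching $Z_{t_j}$, a path from $i$ must meet each intermediate set $Z_s$ for which $A_s$ occurs, and a vertex lies in fewer than $r$ of these sets. For the second bound, follow consecutive indices from $j$ to $Z_{t_j}$.

Define the integers

$$b(i,j)=\limsup_{t\to\infty}\,[d(i,t)-d(j,t)].$$

For fixed $i$, the two bounds give $b(i,j)\to\infty$ and $b(j,i)\to-\infty$ as $j\to\infty$. Hence $h(i)=\sup_jb(j,i)$ is finite and nonnegative, and $h(j)\ge b(1,j)\to\infty$. So $h$ attains its minimum on a finite nonempty set $I$.

This construction commutes with finite permutations. Therefore $\min\{X_i:i\in I\}$ is $\mathcal S$-measurable, if we give it a fixed value where the construction fails. It is a.s. one of the $X_i$, so its law under $P_\mu$ has no atoms. This proves (a). □

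COROLLARY 3.1. *Assume Condition* 1.

(a) *If there is a transition density, then up to null sets $\mathcal S$ consists of the events $\{X_1\in B\}$ such that $P(a,B)\in\{0,1\}$ for a.e. $a$.*

(b) *If $k>0$ a.e., then $\mathcal S$ is trivial under $P_\mu$ for every $\mu\ll\pi$, whatever the singular part.*

PROOF. Proposition 3.1 gives (b) and one inclusion in (a). For $B$ as in (a), put $B'=\{a:P(a,B)=1\}$. Then $1_{B'}(X_t)=1_B(X_{t+1})$ a.s., so

$$\sum_{t\le n}(1_B-1_{B'})(X_t)=1_B(X_1)-1_B(X_{n+1})\quad\text{a.s.}\tag{3.6}$$

Thus $1_B(X_1)$ is a.s. $\mathcal S_n$-measurable for every $n$. □

COROLLARY 3.2. (Loss of memory) *Assume Condition* 1*, with $\pi$ a probability. If $\mathcal S$ is $P_\pi$-trivial, then $\delta_n(\mu)\to0$ for every $\mu\ll\pi$. If there is a transition density, then $\delta_n(\mu)\to0$ if and only if $\mu\ll\pi$ and $\mu=\pi$ on $\mathcal J$.*

PROOF. If $d\mu/d\pi=1+g$, then $2\delta_n(\mu)\le E_\pi|E_\pi(g(X_1)\mid\mathcal S_n)|$. By reverse martingale convergence, the right side tends to $E_\pi|E_\pi(g(X_1)\mid\mathcal S)|$. With Corollary 3.1(a), this proves both sufficiency statements.

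Conversely, let $\delta_n(\mu)\to0$. The event that some $X_t$ with $t\le n$ falls in a given null set is symmetric, so $\mu\ll\pi$. For $B\in\mathcal J$, the statistic (3.6) is symmetric and a.s. bounded, and its $P_\pi$-mean is zero. Hence $\mu(B)-\mu P^n(B)\to0$. Averaging over $n$ and using the ergodic theorem, we get $\mu(B)=\pi(B)$. □

*Remark* 1. (a) Suppose that the chain is positive Harris and that $p$ and $f$ are everywhere positive. Then $\mu=\mu_0P\ll\pi$ for every $\mu_0$, and (1.2) holds uniformly over symmetric statistics, with no mixing rate. So every limit theorem in law or in probability for (1.1) passes from the stationary chain to an arbitrary start. This includes data-driven bandwidths that are symmetric in the observations.

(b) Corollary 3.1(b) covers Harris recurrent Metropolis–Hastings chains with positive proposal densities. In contrast, Theorem 3.1(a) applies to a Harris recurrent sampler that changes one coordinate at a time of a law with a Lebesgue density on $R^d$, $d\ge2$. For such a sampler the zero–one law fails.

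## 4. Loss of memory under minorization

In this section we assume Condition 2, and $E$ denotes expectation for the stationary chain. The letter $C$ stands for constants that depend only on $\varepsilon$ and $q$.

Let $U_m$ consist of $X_m$ and the order statistics of $X_1,\dots,X_{m-1}$. Let $L_m$ be a regular conditional law of $X_1$ given $U_m$, and write $L_m\varphi$ for the integral of $\varphi$. By the Markov property, $L_m$ is also the conditional law of $X_1$ given $(U_m,X_{m+1},X_{m+2},\dots)$. Hence the numbers

$$a_m=\sup\{E|L_mg|:g\in L^2_0,\ \|g\|\le1\}\le1$$

are nonincreasing.

THEOREM 4.1. (Rate) *Under Condition* 2 *we have $a_n\le Cn^{-1/2}$. In particular, if $d\mu/d\pi=1+g\in L^2(\pi)$, then*

$$\delta_n(\mu)\le C\|g\|\,n^{-1/2},\qquad n\ge1.$$

PROOF. We show that

$$a_{5m}\le Cm^{-1/2}+a_m/5.\tag{4.1}$$

Since $\sqrt5/5<1$, this bounds $\sqrt m\,a_m$ along the powers of $5$, and monotonicity gives the theorem.

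(i) *An identity.* Let $n=5m$, and let $g\in L^2_0$ with $\|g\|\le1$. Put

$$K=(Q^*Q)^2,\qquad\theta_0=(I-K)^{-1}g,\qquad\theta=\theta_01_{\{|\theta_0|\le\sqrt m\}}.$$

Then $\|\theta\|\le(1-\rho_0)^{-1}$, and $g$ is within $Cm^{-1/2}$ of $\theta-K\theta$ in $L^1(\pi)$.

Choose a version of $q$ with $\varepsilon q\le k$ everywhere. Let $\chi=q/k$ where $k>0$, and $\chi=0$ elsewhere. Then $\chi\le1/\varepsilon$ and $\chi\Lambda=q\,(\pi\otimes\pi)$. Write $\chi_t=\chi(X_t,X_{t+1})$, and for $1\le i<j<n$ put

$$w^0_{ij}=\chi_i\chi_j\,q(X_j,X_1)\,q(X_i,X_{j+1}).$$

Let $w_{ij}$ be $w^0_{ij}$ times the indicator that $q\le m$ at each of the four pairs involved.

Cut the sample after the times $i$ and $j$, and let $\hat q=q1_{\{q\le m\}}$. With respect to $\pi_i\otimes\pi_{j-i}\otimes\pi_{n-j}$, the law of the sample weighted by $w_{ij}$ has density

$$\hat q(X_i,X_{i+1})\,\hat q(X_j,X_{j+1})\,\hat q(X_j,X_1)\,\hat q(X_i,X_{j+1}).$$

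Exchanging the first two segments carries this measure to the one weighted by $w_{j-i,j}$, and it preserves $U_n$. So for every function $F$ of $U_n$ with $|F|\le1$,

$$E[F\,w_{ij}\,\theta(X_{i+1})]=E[F\,w_{j-i,j}\,\theta(X_1)].$$

Average over $2m\le i<3m$ and $4m\le j<5m$, and put

$$V_1=\frac1{m^2}\sum_{i,j}w_{j-i,j},\qquad V_2=\frac1{m^2}\sum_{i,j}w_{ij}\,\theta(X_{i+1}).$$

We obtain

$$E[F\,(\theta-K\theta)(X_1)]=E[F\theta(X_1)(1-V_1)]+E[F\,(V_2-K\theta(X_1))].$$

Write $V_2=\hat v(X_1)$, where the random function $\hat v$ depends only on $X_{2m},\dots,X_n$. Conditioning on $(U_m,X_{m+1},\dots,X_n)$ in the last term gives

$$|E[Fg(X_1)]|\le Cm^{-1/2}+E|\theta(X_1)(1-V_1)|+E|L_m(\hat v-K\theta)|.\tag{4.2}$$

(ii) *Decoupling.* The first expectation on the right of (4.2) involves the index blocks $\{1\}$, $[m+1,3m]$ and $[4m,5m]$. The second involves $[1,m]$, $[2m,3m]$ and $[4m,5m]$. Both integrands are at most $Cm^{5/2}$. By Lemma 2.4 we may make the three blocks independent, at a cost of $Cm^{-1/2}$. Denote the new expectation by $\tilde E$.

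Under the new law weighted by $w^0_{ij}$, the vector $(X_1,X_j,X_{j+1},X_i,X_{i+1})=(x,a,b,c,e)$ has density

$$q(a,x)\,q(a,b)\,q(c,b)\,q(c,e)\tag{4.3}$$

with respect to $\pi^{\otimes5}$. Each of the four pairs in (4.3) has density $q$, so $\tilde E(w^0_{ij}-w_{ij})\le4\|q\|^2/m$. The same holds with $j-i$ in place of $i$. Since $|\theta|\le\sqrt m$ and $L_m$ contracts $L^1$, we may replace $w$ by $w^0$ at a further cost of $Cm^{-1/2}$. Call the resulting objects $V_1^0$ and $v$.

(iii) *The first term.* Let $s(b)=\|q(\cdot,b)\|$. We have

$$V_1^0=\frac1m\sum_j\chi_j\,q(X_j,X_1)\Big[\frac1m\sum_i\chi_{j-i}\,q(X_{j-i},X_{j+1})\Big].$$

Given the first and third blocks, the bracket has mean $1$. By (2.1), its standard deviation is at most $Cs(X_{j+1})m^{-1/2}$. Replacing it by $1$ therefore costs at most

$$Cm^{-1/2}\langle Q|\theta|,Qs\rangle\le Cm^{-1/2}\|\theta\|\,\|q\|.$$

Given $X_1$, the remaining average has mean $1$ and standard deviation at most $Cs(X_1)m^{-1/2}$. Since $\langle|\theta|,s\rangle\le\|\theta\|\,\|q\|$, we get

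$$\tilde E|\theta(X_1)(1-V_1^0)|\le Cm^{-1/2}.$$

(iv) *The second term.* Choose $M$ with $\|(q-M)^+\|\le(1-\rho_0)/10$. Put

$$q_2(a,x)=(q(a,x)-M)^+-\int(q(a,y)-M)^+\pi(dy),\qquad q_1=q-q_2.$$

Then $0\le q_1\le M+1$, $q_2(a,\cdot)\in L^2_0$ and $\|q_2\|\le(1-\rho_0)/10$. Accordingly $v=v_1+v_2$, where

$$v_l(x)=\frac1{m^2}\sum_{i,j}\chi_j\,q_l(X_j,x)\,q(X_i,X_{j+1})\,\chi_i\,\theta(X_{i+1}).$$

Let $\bar v_l(x)=\tilde Ev_l(x)$. By (4.3), $\bar v_1+\bar v_2=K\theta$.

The functions $v_2$ and $\bar v_2$ belong to $L^2_0$. With $t_2(a)=\|q_2(a,\cdot)\|$,

$$\|\bar v_2\|\le\tilde E\|v_2\|\le\langle t_2,QQ^*Q|\theta|\rangle\le\|q_2\|\,\|\theta\|\le1/10.$$

Since $v_2$ is independent of the first block, $\tilde E|L_m(v_2-\bar v_2)|\le a_m/5$.

For $v_1$, average first over $j$, given the first two blocks. The average of $\chi_jq_1(X_j,X_1)q(X_i,X_{j+1})$ has a conditional mean $\phi(X_1,X_i)\in[0,M+1]$. Its standard deviation is at most $Ct(X_i)m^{-1/2}$, where $t(c)=\|q(c,\cdot)\|$. Replacing it by its mean costs at most $Cm^{-1/2}\langle t,Q|\theta|\rangle\le Cm^{-1/2}$.

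Given $X_1$, the average over $i$ of $\phi(X_1,X_i)\chi_i\theta(X_{i+1})$ has mean $\bar v_1(X_1)$ and standard deviation at most $Cm^{-1/2}$. Thus

$$\tilde E|L_m(v_1-\bar v_1)|\le\tilde E|v_1(X_1)-\bar v_1(X_1)|\le Cm^{-1/2}.$$

Inserting these bounds in (4.2) proves (4.1). □

Next we treat both ends of the sample at once. For $n\ge3m$, let $U'_m$ consist of $X_{n-m+1}$ and the order statistics of $X_{n-m+2},\dots,X_n$. Put $\mathcal H_m=\sigma(U_m,X_{m+1},\dots,X_{n-m},U'_m)$.

PROPOSITION 4.1. *Assume Condition* 2*. Let $A$ be a bounded function on $E^2$ with $\iint A\,d\pi\,d\pi=0$. Then*

$$E|E(A(X_n,X_1)\mid\mathcal H_m)|\le C\|A\|_\infty m^{-1/2}.$$

*If the integral of $A$ in each variable separately vanishes, the bound improves to $C\|A\|_\infty m^{-3/4}$.*

PROOF. Let $L'_m$ be the conditional law of $X_n$ given $U'_m$. Theorem 4.1 applies to it by time reversal. By the Markov property, the conditional law of $(X_n,X_1)$ given $\mathcal H_m$ is $L'_m\otimes L_m$.

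Suppose that both integrals vanish. By Lemma 2.4 we may take $U_m$ and $U'_m$ independent, at a cost of $C\|A\|_\infty e^{-cm}$. The function $\alpha(x)=L'_mA(\cdot,x)$ belongs to $L_0^2$, and

$$E\|\alpha\|^2\le\|A\|_\infty\int E|L'_mA(\cdot,x)|\,\pi(dx)\le C\|A\|_\infty^2m^{-1/2}.$$

Hence $E|L_m\alpha|\le a_mE\|\alpha\|\le C\|A\|_\infty m^{-3/4}$. In general, $A$ is the sum of such a function and two centered functions of one variable, to which Theorem 4.1 applies. □

THEOREM 4.2. (First order term) *Assume Condition* 2 *and that there is a transition density. Let $d\mu/d\pi=1+g\in L^2(\pi)$, and define*

$$\theta=(I-P^*P)^{-1}g,\qquad\psi=\theta-P\theta,\qquad\sigma^2=\langle g,\theta\rangle.$$

*Then, uniformly over all symmetric functions $F=F(X_1,\dots,X_n)$ with $|F|\le1$,*

$$E_\mu F=E_\pi F+E_\pi\Big[F\cdot\frac1n\sum_{t=1}^n\psi(X_t)\Big]+o(n^{-1/2}).\tag{4.4}$$

*Consequently $\sqrt n\,\delta_n(\mu)\to\frac12\sigma E|Z|$, where $Z\sim N(0,1)$.*

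PROOF. All error terms below are uniform in $F$. For $\varphi\in L^2(\Lambda)$ write

$$G_n(\varphi)=n^{-1/2}\sum_{t<n}[\varphi(X_t,X_{t+1})-\Lambda(\varphi)],$$

$$\varphi^+(x)=E(\varphi(X_1,X_2)\mid X_2=x),\qquad\varphi^-(y)=E(\varphi(X_1,X_2)\mid X_1=y).$$

We will show that, if $\Lambda(\varphi)=0$,

$$\sqrt n\,E[F\,(\varphi^+(X_1)+\varphi^-(X_n))]-E[F\,G_n(\varphi)]\to0.\tag{4.5}$$

By Theorem 4.1, applied in both directions of time, and by (2.1), both terms are at most $C\Lambda(\varphi^2)^{1/2}$. So it is enough to treat bounded centered $\varphi$ that vanish on $\{k>M\}$ for some $M$. These are dense among the centered functions in $L^2(\Lambda)$.

(i) *Rotation.* Enlarge $M$ so that $\Lambda(k\le M)>0$, and put $\omega=1_{\{k\le M\}}/\Lambda(k\le M)$. The functions $A=k\varphi$ and $B=k\omega$ are bounded, and their $\pi\otimes\pi$-integrals are $0$ and $1$. We have

$$E[F\,A(X_n,X_1)\,\omega(X_i,X_{i+1})]=\int F\,A(x_n,x_1)B(x_i,x_{i+1})\prod_{t<n,\,t\ne i}k(x_t,x_{t+1})\,d\pi^{\otimes n}.$$

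Change variables to $(x_{i+1},\dots,x_n,x_1,\dots,x_i)$. Since $F$ is symmetric, the integral becomes $E[F\,B(X_n,X_1)\,\varphi(X_{n-i},X_{n-i+1})]$. Summing over $i<n$ gives

$$\frac{n-1}{\sqrt n}E[F\,A(X_n,X_1)]=E[F\,B(X_n,X_1)G_n(\varphi)]-E[F\,A(X_n,X_1)G_n(\omega)].\tag{4.6}$$

(ii) *The right side of* (4.6). Take $m=\lfloor n^{1/4}\rfloor$. Delete from $G_n(\varphi)$ and $G_n(\omega)$ the terms that involve one of the first $m$ or last $m$ observations. This changes them by $O(n^{-1/4})$. The shortened sums are bounded in $L^2$ and, like $F$, they are $\mathcal H_m$-measurable.

By Proposition 4.1, the conditional expectations of $A(X_n,X_1)$ and $B(X_n,X_1)-1$ given $\mathcal H_m$ tend to zero in $L^1$. Being bounded, they also tend to zero in $L^2$. So the right side of (4.6) is $E[F\,G_n(\varphi)]+o(1)$.

(iii) *The left side of* (4.6). We can write

$$A(y,x)=\varphi^+(x)+\varphi^-(y)+A_0(y,x),$$

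where $A_0$ is bounded and integrates to zero in each variable. Proposition 4.1 with $m=\lfloor n/3\rfloor$ gives $E[F\,A_0(X_n,X_1)]=O(n^{-3/4})$. This proves (4.5).

(iv) By Lemma 2.4, $\theta\in L^2_0$ is well defined. Apply (4.5) to $\varphi(y,x)=\theta(x)-P\theta(y)$. Then $\varphi^-=0$ and $\varphi^+=\theta-P^*P\theta=g$. Also

$$\sqrt n\,G_n(\varphi)=\sum_{t=1}^n\psi(X_t)-\theta(X_1)+P\theta(X_n).$$

Since $E_\mu F-E_\pi F=E[Fg(X_1)]$, we obtain (4.4).

The sum $\sum_t\psi(X_t)$ is itself symmetric. So taking the supremum over $F$ in (4.4) gives $2\sqrt n\,\delta_n(\mu)=E|G_n(\varphi)|+o(1)$. The terms of $G_n(\varphi)$ are stationary ergodic martingale differences, with variance $\|\theta\|^2-\|P\theta\|^2=\sigma^2$. By the central limit theorem of Billingsley (1961) and boundedness in $L^2$, $E|G_n(\varphi)|\to\sigma E|Z|$. □

*Remark* 2. (a) In Theorem 4.2 we have $\sigma^2\ge\|g\|^2$, so the order $n^{-1/2}$ is exact whenever $\mu\ne\pi$. For a reversible chain,

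$$\sigma^2=\sum_{l\ge0}\|P^lg\|^2$$

is the sum of the $\chi^2$ distances from $\mu P^l$ to $\pi$.

(b) Uniform ergodicity gives no rate, even when all transition probabilities are positive. Let $r_j=2^{-j}$ and $0<\epsilon_j\le1$ for $j\ge1$. From the state $(u,v)\in\mathbb N^2$, move to $(u',v')$ as follows. Draw $v'$ independently from $r$. For $j\ne v$ take $u'=j$ with probability $r_j\min(\epsilon_j,\epsilon_v)$, and otherwise take $u'=v$. Then $\pi=r\otimes r$ and $P^2(x,\cdot)=\pi$ for every $x$.

Let $\mu=\pi(\cdot\mid u=1)$ and $j\ge2$. Under $P_\mu$ or $P_\pi$, outside an event of probability at most $2n\epsilon_j$,

$$\#\{t\le n:u_t=j\}-\#\{t\le n:v_t=j\}=1_{\{u_1=j\}}-1_{\{v_n=j\}}.$$

Comparing the probabilities that the left side equals $1$, we get $\delta_n(\mu)\ge2^{-j-1}-4n\epsilon_j$. Thus $\delta_n(\mu)\to0$ by Corollary 3.2, but the convergence is as slow as we please if $\epsilon_j$ decreases fast enough.
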